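# Can Transformers Keep Pace with a SAT Solver? A Study in Unit Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many Chain-of-Thought (CoT) tokens a decoder-only Transformer must spend per step of a SAT solver. Pan et al. (2024) achieve one token per deduction on 3-SAT, using heads whose dimension grows with the number of variables $p$. First, we prove unconditionally that some growth is necessary, at every depth and for every CoT format. A model with $L$ layers, $H$ heads, key dimension $d$, value dimension $D$ and precision $b$ that spends $\tau$ tokens per deduction must satisfy $\tau LHd^2\log(bD)=\Omega(\log p)$. Second, for models of bounded size and logarithmic precision, we obtain Horn formulas that are refuted in $N$ solver steps but require $N^{1+1/(d+3)}$ tokens under numerically stable softmax attention and $\Omega(N^2)$ tokens under saturated attention. Third, we show that the quadratic bound is tight, and that $O(N)$ tokens suffice once the causal mask is removed.

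## 1 Introduction

A Transformer of fixed size can simulate a Turing machine with CoT (Pérez et al., 2021; Merrill & Sabharwal, 2024), so it can eventually decide any Boolean formula. Reasoning traces are usually written at a higher level, where each step states a new logical consequence. Turing completeness does not say whether a fixed model can work at that pace.

Pan et al. (2024) give this question a precise setting. Their Transformer follows the DPLL procedure on 3-SAT, and each forward pass finds a consequence of the current assignment among all clauses at once. It uses heads of dimension $\Theta(p)$. They also observe that models trained on DPLL traces fail when $p$ grows beyond the training range, and they relate this to the size of their construction. A construction is only an upper bound, however. Two-dimensional heads with logarithmic precision already support exact lookups, so a much smaller model might follow DPLL for every $p$.

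We prove that no such model exists, even if it may reason in any format it likes.

**Theorem 1.1 (Informal version of Theorem 4.3 and Corollary 4.5).** *Consider decoder-only Transformers that decide 3-SAT with boundedly many layers and heads, bounded head dimension $d$, and precision $O(\log p)$. Their weights may depend on $p$. For arbitrarily large $N$, there are formulas that DPLL refutes in $N$ steps by unit propagation alone, on which these models need $N^{1+1/(d+3)}$ CoT tokens with softmax attention and $\Omega(N^2)$ tokens with saturated attention.*

For softmax models, precision $b$ means that the generated tokens are unaffected by errors of $2^{-b}$ in the attention outputs. Polynomially bounded weights and an inverse-polynomial logit margin give $b=O(\log p)$.

Figure 1 shows the source of the difficulty. A clause cannot attend to facts that appear after it. When a new fact $y$ is derived, the model must therefore search for an older fact $x$ that shares a rule with $y$. We show that no preprocessing of the rules, and no amount of earlier reasoning within the budget, makes this search cheap.

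```
Prompt:      [ rule base  ]  [ table ]  [ n facts ]  [ start ]
               x ∧ y → z       z → y     x ... x        z

Derivation:  z₁ ──table──▶ y₁ ──rule──▶ z₂ ──table──▶ y₂ ── ... ──▶ ⊥
                                 ▲
                      exactly one of the n facts applies
```
*Figure 1: The hard formulas. DPLL spends two tokens on each of the $n$ levels. A small decoder has to find the applicable fact again at every level.*

**Contributions.** We prove a trade-off between the size of a decoder and the number of tokens it spends per DPLL step. It allows arbitrary depth, embeddings, positional encodings and feed-forward maps, and it uses no complexity assumption. We match the bound for saturated attention, and we show that bidirectional attention escapes it. Finally, we deduce that a fixed architecture cannot write DPLL traces for all $p$ unless its parameters or inverse margins grow like $2^{p^{\Omega(1)}}$.

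## 2 Related Work

**Simulating algorithms with CoT.** Besides the Turing machine simulations above, Li et al. (2026) simulate word RAM programs with polylogarithmic overhead. Pan et al. (2024) simulate DPLL, whose steps each search the entire formula.

**How this work differs.** We identify an algorithm whose steps cannot be simulated with constant overhead at bounded size. The obstruction applies to every way of reaching the correct verdict.

**Lower bounds for decoders.** Chen et al. (2024) prove that $L$-layer decoders need polynomial width to compose $L$ functions without CoT, and they separate decoders from encoders. Their task becomes easy with $L$ CoT steps. Lower bounds on CoT length are known for one layer (Peng et al., 2024), for unique hard attention (Amiri et al., 2025), and in a bounded-bandwidth abstraction (Tomlinson et al., 2026). Le et al. (2026) prove a hierarchy theorem for uniform models with at least linear CoT.

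**How this work differs.** Our bound covers non-uniform, multi-layer softmax and saturated models with CoT. It is also superlinear in the length of the derivation, so the model has enough tokens to write down every intermediate result many times.

**Deduction and length generalization.** Vompa & Tammet (2026) study how implicit Horn deduction scales in trained Transformers. Kraus et al. (2026) prove barriers to CoT within a formal framework for length-generalizable learning.

**How this work differs.** Our obstruction concerns what the architecture can represent. It is independent of the training procedure and survives retraining for each $p$.

**Techniques.** Gupta et al. (2025), building on Alman & Song (2023), evaluate low-dimensional attention by discarding the keys outside a half-space and approximating the exponential by a polynomial. Lemma 4.7 combines their idea with a standard triangulation of polytopes (Clarkson, 1988). Our counting step is a form of cell sampling (Panigrahy et al., 2010; Larsen, 2012), in the tradition of asymmetric communication (Miltersen et al., 1998). One level of our formula is a variant of the multiphase problem (Pătraşcu, 2010), and the levels are linked as in pointer chasing (Nisan & Wigderson, 1993).

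**How this work differs.** A data structure receives each query after it has built its memory. A Transformer sees the whole formula before it starts reasoning, and could try to work ahead. Our main technical step shows that each query generated by the derivation remains unpredictable until the model has paid for the previous one.

## 3 Preliminaries

Logarithms are base two, $[n]=\{1,\dots,n\}$, and $p\ge16$.

**Decoders.** As in Pan et al. (2024), a prompt consists of `[BOS]`, the clauses, and `[SEP]`. Each literal is one token, and each clause ends with the token `0`. The vocabulary $\mathcal V$ also contains the stop tokens `SAT` and `UNSAT`, and may contain any others.

A *decoder* has $L$ layers, $H$ heads per layer, key dimension $d$, value dimension $D$, and an integer precision $b$ with $|\mathcal V|\le2^b$. In particular $b\ge\log p$. It operates as follows.

- The initial state of a position is an arbitrary function of its token and index.
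- Each head maps the current state at position $j$, by arbitrary functions, to $\mathbf q_j,\mathbf k_j\in[-2^b,2^b]^d$ and $\mathbf v_j\in[-2^b,2^b]^D$. Its output at $j$ is a weighted average of the $\mathbf v_{j'}$ with $j'\le j$.
- The state after a layer is an arbitrary function of the previous state and the $H$ head outputs.
- The next token is an arbitrary function of the final state at the last position.

All these functions may depend on $p$. The size of the state is unrestricted.

**Attention.** In a *softmax* decoder, the weights are proportional to $\exp(\mathbf q_j\cdot\mathbf k_{j'})$. In a *saturated* decoder (Merrill et al., 2022), they are uniform on the positions maximizing $\mathbf q_j\cdot\mathbf k_{j'}$, and all entries of keys and values are multiples of $2^{-b}$.

**Horn formulas and DPLL.** Let $\mathrm{Horn}_p$ be the set of formulas on at most $p$ variables whose clauses are distinct and have at most one positive and at most two negative literals. These are 3-CNF formulas. We read a clause as a *rule*: its negated variables are the premises, and its positive variable is the conclusion. If there is no positive variable, the conclusion is $\bot$. A rule *fires* if all its premises are derivable from the rules. The formula is unsatisfiable exactly when a rule with conclusion $\bot$ fires.

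On an unsatisfiable Horn formula, DPLL makes no decisions. A *DPLL trace* then repeats one step. If the literals written so far falsify a clause, it writes `UNSAT`. Otherwise it writes the remaining literal of any clause that has become unit.

**Runs and stability.** A *run* on a prompt is the autoregressive computation, continued past stop tokens. For a softmax decoder, a run may replace each head output by any vector within $2^{-b}$, in $\ell_\infty$, of the exact attention on the run's current states. A saturated decoder has only its exact run.

A decoder is *stable* if, on every prompt in $\mathrm{Horn}_p$, every run generates the same tokens as the exact run through the first stop token or the $p$-th generated token, whichever comes first. Saturated decoders are trivially stable. So are ordinary real-valued Transformers with a margin.

**Proposition 3.1.** *Consider the softmax and ReGLU architecture of Pan et al. (2024), in exact real arithmetic, during the generation steps just described. Suppose $A\ge2$ bounds its dimensions, its number of heads, and the magnitudes of its weights, biases, embeddings and positional encodings. Suppose also that the top logit always exceeds the others by at least $1/A$. Then during these steps it agrees with a stable decoder of precision $b=2^{O(L)}\log A+\lceil\log|\mathcal V|\rceil$, with $d$ and $D$ equal to the head dimension.*

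## 4 Transformers and SAT: the cost of a deduction

We first state what is required of a solver and how its speed is measured.

**Definition 4.1 (Soundness).** The *verdict* of a decoder is its first stop token. The decoder is *sound* if, on every formula in $\mathrm{Horn}_p$, any verdict given within the first $p$ generated tokens is correct.

**Definition 4.2 (Overhead).** For a positive integer $\tau$, a decoder has *overhead $\tau$* if, on every unsatisfiable $F\in\mathrm{Horn}_p$, it gives a verdict within $\tau$ times the length of the longest DPLL trace of $F$.

Every decoder that decides 3-SAT on $p$ variables is sound. A decoder that writes DPLL traces has overhead 1, whatever order of propagation it chooses.

**Theorem 4.3 (Small decoders fall behind DPLL).** *There are absolute constants $\gamma>0$ and $C\in\mathbb N$, $C\ge4$, with the following property. Let $M$ be a sound, stable decoder, and put*
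$$
s=\begin{cases}D\,(Cb)^{d+2}&\text{for softmax attention},\\ C\,(d^3+D)\,b&\text{for saturated attention.}\end{cases}
$$
*Suppose the positive integers $n,\tau$ satisfy*
$$
\tau LH\;\le\;\gamma\log p\cdot\min\left\{\frac ns,\ \frac1{d\log(n\log p)}\right\}.\tag{1}
$$
*Then there is an unsatisfiable $F\in\mathrm{Horn}_p$ in which exactly $3n+4$ rules fire, every DPLL trace has at most $3n+4$ tokens, and $M$ gives no verdict in its first $\tau n$ generated tokens.*

**Corollary 4.4 (Size against overhead).** *Every sound, stable decoder with overhead $\tau$ satisfies*
$$\tau LHd^2\log(bD)=\Omega(\log p).$$
*In particular, if $\tau,L,H,d$ are bounded, then $bD\ge p^{\Omega(1)}$.*

**Corollary 4.5 (Bounded size).** *Consider sound, stable decoders with fixed $L,H,d,D$ and with $b=O(\log p)$. Call a formula an $N$-step instance if it is in $\mathrm{Horn}_p$, is unsatisfiable, has at most $N$ firing rules, and has no DPLL trace longer than $N$.*

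1. *With saturated attention, for every $7\le N\le\log p/\log\log p$, some $N$-step instance requires $\Omega(N^2)$ tokens.*
2. *With softmax attention and $p$ large, for some $N=\Theta((\log p)^{d+2})$, some $N$-step instance requires $N^{1+1/(d+3)}$ tokens.*

Remarks on Theorem 4.3:

- The bound concerns the total number of tokens. The model may reorder the work, restate the facts, or build an index in its CoT.
- Depth enters only linearly, through the number $\tau LH$ of head evaluations per deduction.
- The derivations need not be short. For bounded $\tau,L,H,d$ and $bD=p^{o(1)}$, condition (1) allows $n=\lceil p^\delta\rceil$ for a constant $\delta>0$.

Complete proofs are in Appendix A. We outline them here.

**Proof Sketch.** A low-dimensional query contains many bits, but it can ask only a few essentially different questions of a short list of keys. We make this precise as follows. A *cache* is a nonempty list of key–value pairs of one head.

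**Definition 4.6 (Patch).** A *patch* is an $s$-bit string that specifies a relatively open simplex in $\mathbb R^d$ and a *report* for every query $\mathbf q$ in that simplex. It is *valid* for a cache if the following holds throughout the simplex.

- For softmax attention, the report gives $Z(\mathbf q)=\sum_j e^{\mathbf q\cdot\mathbf k_j}$ and $V(\mathbf q)=\sum_je^{\mathbf q\cdot\mathbf k_j}\mathbf v_j$, with error at most $2^{-3b}Z(\mathbf q)$ in each coordinate.
- For saturated attention, the report gives exactly the maximum score, the number of maximizers, and the sum of their values.

**Lemma 4.7 (Few short patches).**

1. *Let $\max\{4,d\}\le m\le2^b$. Every cache of length at most $m$ has a* cover*: a set of at most $m^{6d}$ valid patches whose simplices cover $[-2^b,2^b]^d$.*
2. *Partition the positions visible to a head. Evaluate some parts exactly, and the others using valid patches whose simplices contain the query. The resulting head output is allowed in a run.*

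The number of patches does not depend on the precision. A patch also names the queries for which it is valid, so it can be used without access to the cache.

Now consider the formulas of Figure 1. We cut the CoT into $n$ epochs of about $\tau$ tokens. We maintain a large set of tables and a large set of fact lists such that the computation so far does not depend on which table is used. The next table entry on the derivation path can still take most of its possible values.

During one epoch, the model sees its facts and its earlier CoT through a few patches. There are few choices for these patches, so one choice serves many values of the next table entry. That choice is too short to identify the facts. Hence, for most fact lists, some value sends the derivation to another table entry that is still undetermined at the end of the epoch.

The description of the facts is used only in this count, and we never condition on it. We condition on the patches of the table, which costs very little entropy in the facts. The argument can therefore be repeated $n$ times, although the whole CoT is long enough to read every fact many times.

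## 5 Matching Constructions

Both constructions below are saturated decoders in the sense of Section 3, with $d=2$, bounded $L,H,D$, and $b=O(\log p)$. Let $N$ be the number of firing rules of the input.

**Proposition 5.1.** *Such a decoder decides $\mathrm{Horn}_p$ in $O((N+1)^2)$ tokens.*

With Corollary 4.5, this shows that the optimal worst-case cost of $N$ firing rules is $\Theta(N^2)$ tokens for this class of decoders, throughout the range $N\le\log p/\log\log p$. Trying every pair of known facts is optimal.

**Proposition 5.2.** *If the causal mask is removed and the whole sequence is re-encoded at each step, such a model decides $\mathrm{Horn}_p$ in at most $N+1$ tokens.*

Thus small heads can handle the large vocabulary and the large formula. The extra tokens are needed because clauses cannot see the facts written after them.

## 6 Can a Fixed Transformer Generalize in Length?

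Perfect length generalization would mean that one architecture writes valid DPLL traces for every $p$, once embeddings for the new variables are supplied. Our results exclude this even if all weights may be chosen again for each $p$.

**Corollary 6.1.** *Fix the number of layers, the number of heads and the head dimension in the architecture of Pan et al. (2024), and let $|\mathcal V|=p^{O(1)}$. There is $\delta>0$ such that, for large $p$, every model of this shape that writes valid DPLL traces on all 3-CNF formulas with at most $p$ variables has $A\ge2^{p^\delta}$, where $A$ is any bound as in Proposition 3.1. The same holds for any correct solver with a fixed constant overhead.*

**Limitations.** The growth we force on $L$, $H$ and $d$ is slow. For bounded $L,H,\tau$ and polylogarithmic $bD$, we obtain $d=\Omega(\sqrt{\log p/\log\log p})$, which is far from the upper bound $O(p)$. Heads of dimension $\Theta(\log p)$ are not excluded. For comparison, the lower bounds of Ko (2026) for the multiphase problem are also polylogarithmic.

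The theorem is worst-case and asymptotic, so it does not quantitatively explain experiments with twenty variables. It assumes deterministic decoding and one token per literal in the prompt. For softmax attention, it does not cover models whose outputs rely on particular rounding errors.

## Appendix A: Proofs

### A.1 Proof of Proposition 3.1

Fix a token sequence and perturb each head output by at most $\epsilon\le1$. Exact attention is a convex combination of values, and ReGLU grows at most quadratically. So if $B'\ge2$ bounds the entries entering a layer, then $(AB')^{O(1)}$ bounds every quantity in that layer. All states, queries, keys and values are therefore bounded by some $B=A^{2^{O(L)}}$.

Changing every score by at most $\delta$ changes the softmax weights by at most $2\delta$ in $\ell_1$, regardless of the number of positions. Hence the largest difference $e_l$ between exact and perturbed states after layer $l$ satisfies $e_0=0$ and $e_l\le B^{O(1)}(e_{l-1}+\epsilon)$. The logits change by at most $A^{2^{O(L)}}\epsilon$.

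For $b$ as stated and $\epsilon=2^{-b}$, this is less than $1/(2A)$, so the next token is unchanged. Also $B\le2^b$, so clipping queries, keys and values to $[-2^b,2^b]$ has no effect during these steps. Induction on the generated tokens completes the proof. ∎

### A.2 Proof of Lemma 4.7

**Polytopes.** A polytope in $\mathbb R^d$ defined by $f$ inequalities is a union of at most $f^d$ simplices spanned by its vertices. To see this, choose a vertex, cone over the at most $f$ facets not containing it, and induct on the dimension. Splitting simplices into faces gives at most $2^{d+1}f^d$ relatively open simplices.

Each vertex is the unique solution of $d$ tight constraints. If the coefficients of the constraints have $O(b)$ bits, each simplex thus has a description of $O(d^3b)$ bits. All polytopes below lie in the cube $[-2^b,2^b]^d$ and have $f\le2m+2d\le4m$.

**Part 1, saturated attention.** For each index $j^*$, take the polytope on which $\mathbf q\cdot(\mathbf k_{j^*}-\mathbf k_j)\ge0$ for all $j$. These polytopes cover the cube.

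An affine function that is nonnegative on a simplex and vanishes at a relative interior point vanishes on the whole simplex. So the set $J$ of maximizers is constant on each of the relatively open simplices. The patch stores the simplex, $\mathbf k_{j^*}$, $|J|$ and $\sum_{j\in J}\mathbf v_j$. This takes $O((d^3+D)b)$ bits.

**Part 1, softmax attention.** Append a coordinate $1$ to every value, so that $Z$ is a coordinate of $V$. Round keys and values toward zero to multiples of $2^{-8b}$. Since $d\le2^b$, each score changes by at most $2^{-6b}$. Each coordinate of $V(\mathbf q)$ then changes by at most $3\cdot2^{-5b}Z(\mathbf q)$. From now on $\mathbf k_j,\mathbf v_j$ denote the rounded vectors, while $Z$ keeps its original meaning.

For a query $\mathbf q$, let $j^*$ maximize its score, and let $J=\{j:\mathbf q\cdot(\mathbf k_{j^*}-\mathbf k_j)\le7b\}$. For fixed $j^*$, the set $J$ is determined by $m$ or fewer half-spaces in $\mathbb R^d$, so it takes at most $(m+1)^d$ values. The query lies in the polytope
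$$
0\le\mathbf q\cdot(\mathbf k_{j^*}-\mathbf k_j)\le7b\quad(j\in J),\qquad \mathbf q\cdot(\mathbf k_{j^*}-\mathbf k_j)\ge7b\quad(j\notin J).
$$
Let $P$ be the Taylor polynomial of $e^x$ of degree $40b$. Its error on $[-7b,0]$ is at most $(7b)^{40b+1}/(40b+1)!\le2^{-40b}$. On the polytope, report
$$
\widehat V(\mathbf q)=e^{\mathbf q\cdot\mathbf k_{j^*}}\sum_{j\in J}P\big(\mathbf q\cdot(\mathbf k_j-\mathbf k_{j^*})\big)\,\mathbf v_j .
$$
Each approximated or omitted term contributes error at most $2^{-6b}e^{\mathbf q\cdot\mathbf k_{j^*}}$. There are at most $2^b$ terms, and $e^{\mathbf q\cdot\mathbf k_{j^*}}\le2Z(\mathbf q)$. Including the rounding, the total error is at most $5\cdot2^{-5b}Z(\mathbf q)\le2^{-3b}Z(\mathbf q)$.

The patch stores a simplex of the polytope, the key $\mathbf k_{j^*}$, and the moments $\sum_{j\in J}(\mathbf k_j-\mathbf k_{j^*})^\alpha\mathbf v_j$ for all multi-indices with $|\alpha|\le40b$. The moments consist of at most $(D+1)(40b+1)^d$ dyadic numbers of $O(b^2)$ bits. The total length is at most $D(Cb)^{d+2}$.

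In both cases we pad the descriptions to $s$ bits. The number of patches is at most
$$
m\,(m+1)^d\,2^{d+1}(4m)^d\le m\,(32m^2)^d\le m^{6d}.
$$

**Part 2.** Saturated reports combine exactly. For softmax, let $\eta=2^{-3b}$, and let $Z$ be the exact denominator over all visible positions. The errors in the denominator and in each coordinate of the numerator are at most $\eta Z$. The exact output has entries of magnitude at most $2^b$. So the ratio changes by at most $\eta(1+2^b)/(1-\eta)\le2^{-b}$. ∎

### A.3 The Hard Formulas

**Parameters.** Assume (1). Let $R$ be the largest power of two with $R^{21}\le p$, and set
$$
t=(\tau+3)LH,\qquad w=24n^2\log R,\qquad m=3(n+1)w,\qquad K=m^{6d}.
$$
If $\gamma$ is a sufficiently small absolute constant, then
$$
R\ge2^{10},\qquad K^t\le R/4,\qquad 2^{(t+1)s}\le R^n,\qquad m\ge\max\{4,\,d,\,(\tau+5)n\}.\tag{2}
$$
Indeed, (1) gives $\tau,d\le\gamma\log p$. So $p$ is large and $\log R\ge(\log p)/42$. It follows that $n\log p\le m\le(n\log p)^3$, which gives the last inequality. Since $t+1\le5\tau LH$, condition (1) also gives $t\log K\le90\gamma\log p$ and $(t+1)s\le5\gamma n\log p$.

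By (2), $m\le R/4\le2^b$. Thus Lemma 4.7 applies to caches of length at most $m$. Also $n$, $(n+1)w$ and $\tau n$ are all at most $R/4$.

We call elements of $[R^{20}]$ *names*, elements of $[R^6]$ *rows*, and elements of $[w]$ *labels*.

**Lemma A.1.** *There are sets $\Gamma(a)\subseteq[R^6]\times[w]$, one for each name $a$, with the following properties.*

1. *For every $X\subseteq[R^6]\times[w]$ with $|X|\ge R^5w$, fewer than $R^8$ names $a$ have $\Gamma(a)\cap X=\emptyset$.*
2. *At least half of all $T\in[R^{20}]^n$ are* clean*: for each row $i$, at most one pair $(j,\ell)$ satisfies $(i,\ell)\in\Gamma(T_j)$.*

*Proof.* Form each $\Gamma(a)$ from $R^2$ independent uniform samples.

A given set of $R^8$ names misses a given $X$ with probability at most $(1-1/R)^{R^{10}}\le e^{-R^9}$. There are at most $2^{R^7}R^{20R^8}$ choices for $X$ and the set of names. As $R\ge2^{10}$, property 1 fails with probability less than $1/2$.

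A uniform $T$ repeats a name with probability at most $n^2/R^{20}$. If it does not, two of its $nR^2$ sampled rows coincide with probability at most $(nR^2)^2/R^6\le1/16$. The expected fraction of unclean $T$ is thus at most $1/8$. By Markov's inequality, property 2 fails with probability at most $1/4$. ∎

Fix such sets, and write $\Gamma(T)=\bigcup_j\Gamma(T_j)$.

**Input format.** The variables are $x_{j,a}$, $y_{r,i}$, $z_{r,\ell}$ and $o$. Here $j\in[n]$, $r\in[n+1]$, $a$ is a name, $i$ is a row and $\ell$ is a label. There are at most $R^{21}\le p$ variables, numbered in a fixed way.

A *table* is a map $G:[n+1]\times[w]\to[R^6]$, and its arguments are called *entries*. Given a table $G$, a clean $T$ and a label $\ell_1$, the formula $F(G,T,\ell_1)$ lists four groups of clauses in the following order, each in a fixed internal order.

1. **Rule base.** The rules $x_{j,a}\wedge y_{r,i}\to z_{r+1,\ell}$ for all $j,r\in[n]$, all names $a$ and all $(i,\ell)\in\Gamma(a)$. Also the rules $y_{n+1,i}\to o$ and $y_{n+1,i}\wedge o\to\bot$ for every odd row $i$.
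2. **Table.** The rules $z_{r,\ell}\to y_{r,G(r,\ell)}$. These occupy $m$ tokens.
3. **Facts.** The unit clauses $x_{j,T_j}$. These occupy $2n$ tokens.
4. **Start.** The unit clause $z_{1,\ell_1}$. With `[SEP]`, this occupies three tokens.

We say that $(G,T)$ *reaches* the entry $(r,\ell_r)$ if there is a sequence of labels $\ell_1,\dots,\ell_r$, beginning with the start label, such that $(G(h,\ell_h),\ell_{h+1})\in\Gamma(T)$ for all $h<r$.

**Lemma A.2.** *Suppose $T$ is clean and $(G,T)$ reaches $(n+1,\ell)$. Then $F(G,T,\ell_1)$ is unsatisfiable if and only if $G(n+1,\ell)$ is odd. In that case exactly $3n+4$ rules fire, and every DPLL trace has at most $3n+4$ tokens.*

*Proof.* By cleanness and induction on $r$, the derivable variables other than $o$ are the $n$ facts and one $z$ and one $y$ at each of the $n+1$ levels. Each is the conclusion of exactly one firing rule. If the last row is even, nothing else fires. If it is odd, its two rules involving $o$ fire as well. This proves the first two claims.

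In the odd case, as long as $o$ is unassigned, some clause is unit. Every unit literal is then one of the above $3n+2$ variables, or is $o$ or $\neg o$. The last two become available only after the last $y$ is written, and writing either one falsifies a clause. So a trace has at most $3n+3$ literals, followed by `UNSAT`. ∎

### A.4 Two Counting Lemmas

The *density* of a set $\mathcal G$ of tables is its fraction of all tables. A row $i$ is *common* at an entry $e$ if at least an $R^{-7}$ fraction of $\mathcal G$ has $G(e)=i$. The entry is *free* in $\mathcal G$ if more than half of all rows are common at it.

**Lemma A.3.** *If $\mathcal G$ has density at least $R^{-10n^2}$, then at most $w/2$ entries are not free.*

*Proof.* The fraction of $\mathcal G$ having an uncommon row at some entry is at most $(n+1)w\cdot R^6\cdot R^{-7}\le1/4$. The remaining tables have density at least $R^{-10n^2}/2$. If $f$ entries are not free, they also have density at most $2^{-f}$. Hence $f\le10n^2\log R+1\le w/2$. ∎

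**Lemma A.4.** *Suppose each $G$ in a nonempty finite set $\mathcal G$ is assigned a set $\Pi(G)\subseteq\{0,1\}^\lambda$. Then there is $G^*\in\mathcal G$ such that every $\pi\in\Pi(G^*)$ belongs to $\Pi(G)$ for at least a $2^{-\lambda}$ fraction of $G\in\mathcal G$.*

*Proof.* Call a string rare if it belongs to $\Pi(G)$ for fewer than $2^{-\lambda}|\mathcal G|$ tables. There are at most $2^\lambda$ rare strings, so fewer than $|\mathcal G|$ tables have one. ∎

### A.5 The Inductive Lemma and Proof of Theorem 4.3

We always compute the states on `[BOS]`, the rule base and the table exactly. By the causal mask, the states before the table are the same in every instance, and the states on the table depend only on $G$. For each $G$ and each of the $LH$ heads, fix a cover of the cache formed by the table positions. It has at most $K$ patches.

The positions after the facts are divided into *epochs* of $\tau+3$ positions. Each epoch involves $t$ head evaluations. The first epoch begins with the three remaining prompt tokens, and all later tokens are generated.

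**Lemma A.5 (Inductive Lemma).** *There is a start label $\ell_1$ such that, for each $r\in[n+1]$, there are a label $\ell_r$, a set $\mathcal G_r$ of tables and a set $\mathcal T_r$ of clean fact lists with the following properties.*

- **(a)** *The density of $\mathcal G_r$ is at least $R^{-2n^2-8n(r-1)}$, and $|\mathcal T_r|\ge R^{18n-8(r-1)}$.*
- **(b)** *Every pair in $\mathcal G_r\times\mathcal T_r$ reaches $(r,\ell_r)$, and this entry is free in $\mathcal G_r$.*
- **(c)** *Each $T\in\mathcal T_r$ has a* history $h_r(T)$*, consisting of tokens and states for the facts and the first $r-1$ epochs. For every $G\in\mathcal G_r$, the exact computation through the table, followed by $h_r(T)$, is an initial part of a run on $F(G,T,\ell_1)$.*

*Proof.* **Base case.** The facts involve $2nLH$ head evaluations. Let $\Pi_0(G)$ be the set of sequences that choose, for each of these evaluations, one patch from the cover of $G$ for that head. Apply Lemma A.4 to all tables, with $\lambda=2nLHs\le2n^2\log R$, and obtain $G^*$.

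For each clean $T$, compute the states on the facts in order. At each head, handle the table using a patch of $G^*$ whose simplex contains the query, and handle all other positions exactly. This defines a history $h_1(T)$ and a sequence in $\Pi_0(G^*)$.

There are at least $R^{20n}/2$ clean lists and at most $K^{2nLH}\le(R/4)^{2n}$ sequences. So one sequence $\pi$ is used by a set $\mathcal T_1$ of at least $R^{18n}$ lists. Let $\mathcal G_1=\{G:\pi\in\Pi_0(G)\}$. It has density at least $R^{-2n^2}$.

The patches in $\pi$ are valid for every table in $\mathcal G_1$, so (c) follows from Lemma 4.7. The start clause has not yet been read. We may therefore use Lemma A.3 to choose $\ell_1$ with $(1,\ell_1)$ free in $\mathcal G_1$.

**Inductive step.** Suppose the claim holds for some $r\le n$.

*Step 1: simulating an epoch from patches.* Let $\Pi(G)$ be the set of sequences that choose one patch from the appropriate cover of $G$ for each of the $t$ head evaluations of epoch $r$.

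For $T\in\mathcal T_r$, the history $h_r(T)$ has at most $(\tau+5)n\le m$ positions. Fix a cover of its cache for each head. Let $\Sigma(T)$ be the set of strings consisting of the first token of epoch $r$, followed by one patch from the appropriate cover of the history for each evaluation. This first token is fixed if $r=1$ and is determined by $h_r(T)$ otherwise.

Both $\Pi(G)$ and $\Sigma(T)$ have at most $K^t\le R/4$ elements. Their elements are encoded in $ts$ and $(t+1)s$ bits respectively, since a token needs at most $b\le s$ bits.

For any such strings $\sigma$ and $\pi$, define $\mathrm{Sim}(\sigma,\pi)$ as follows. Start from the token in $\sigma$, and compute the states and tokens of epoch $r$ in order. At each head, check that the query lies in the simplices of both designated patches, and *fail* if it does not. Otherwise use their reports for the history and the table, and use exact attention sums for the positions before the table and within the epoch.

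The simulation depends only on $\sigma$ and $\pi$. It has two properties.

- **(S1)** For every $T\in\mathcal T_r$ and $G\in\mathcal G_r$, it succeeds for some $\sigma\in\Sigma(T)$ and $\pi\in\Pi(G)$. Indeed, we can choose patches containing each query as it arises.
- **(S2)** If $T\in\mathcal T_r$, $G\in\mathcal G_r$, $\sigma\in\Sigma(T)$, $\pi\in\Pi(G)$ and it succeeds, then it extends the run in (c). This is part 2 of Lemma 4.7.

*Step 2: most entries stay free.* Let $I$ be the set of rows common at $(r,\ell_r)$ in $\mathcal G_r$. By (b), $|I|>R^6/2$. For each $i\in I$, apply Lemma A.4 with $\lambda=ts$ to the set $\{G\in\mathcal G_r:G(r,\ell_r)=i\}$, and obtain a table $G_i$. For $\pi\in\Pi(G_i)$, put
$$
\mathcal G^{i,\pi}=\{G\in\mathcal G_r:\ G(r,\ell_r)=i,\ \pi\in\Pi(G)\}.
$$
This set contains at least an $R^{-7}2^{-ts}\ge R^{-8n}$ fraction of $\mathcal G_r$. Its density is therefore at least
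$$
R^{-2n^2-8nr}\ge R^{-10n^2}.\tag{3}
$$
By Lemma A.3, at least $w/2$ labels $\ell$ have $(r+1,\ell)$ free in $\mathcal G^{i,\pi}$.

*Step 3: one string serves many rows.* For $\sigma\in\bigcup_T\Sigma(T)$, let $X(\sigma)$ be the set of pairs $(i,\ell)\in I\times[w]$ for which some $\pi\in\Pi(G_i)$ satisfies
$$
\mathrm{Sim}(\sigma,\pi)\text{ succeeds, and }(r+1,\ell)\text{ is free in }\mathcal G^{i,\pi}.\tag{4}
$$
This set depends only on $\sigma$, and not on the fact list from which $\sigma$ came.

Fix $T\in\mathcal T_r$. By (S1) and Step 2, the sets $X(\sigma)$ with $\sigma\in\Sigma(T)$ together contain at least $|I|w/2\ge R^6w/4$ pairs. There are at most $R/4$ of these sets. So some $\sigma\in\Sigma(T)$ has $|X(\sigma)|\ge R^5w$.

*Step 4: most fact lists can be sent to a free entry.* Call $T\in\mathcal T_r$ *good* if $\Gamma(T)\cap X(\sigma)\ne\emptyset$ for some $\sigma\in\Sigma(T)$.

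If $T$ is not good, Step 3 gives a string $\sigma$ with $|X(\sigma)|\ge R^5w$ such that every $\Gamma(T_j)$ misses $X(\sigma)$. For a fixed such string, Lemma A.1 leaves at most $R^{8n}$ choices of $T$. The number of lists that are not good is therefore at most
$$
2^{(t+1)s}R^{8n}\le R^{9n}\le|\mathcal T_r|/2,
$$
where we used (2) and $|\mathcal T_r|\ge R^{10n}$.

*Step 5: restricting the two sets.* For each good $T$, choose $\sigma_T\in\Sigma(T)$, a pair $(i,\ell)\in\Gamma(T)\cap X(\sigma_T)$, and a sequence $\pi\in\Pi(G_i)$ satisfying (4). There are at most $R^6wK^t\le R^8/2$ possible triples $(i,\ell,\pi)$.

Fix a most frequent triple. Let $\mathcal T_{r+1}$ be the set of good lists that chose it, and set $\mathcal G_{r+1}=\mathcal G^{i,\pi}$ and $\ell_{r+1}=\ell$. The strings $\sigma_T$ may still differ between lists.

We have $|\mathcal T_{r+1}|\ge|\mathcal T_r|/R^8$, which with (3) gives (a). Every remaining pair satisfies $G(r,\ell_r)=i$ and $(i,\ell)\in\Gamma(T)$, so it reaches $(r+1,\ell)$. This entry is free by (4), which gives (b). Finally, let $h_{r+1}(T)$ be $h_r(T)$ followed by $\mathrm{Sim}(\sigma_T,\pi)$. Since $\pi\in\Pi(G)$ for every $G\in\mathcal G_{r+1}$, property (S2) gives (c). ∎

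**Proof of Theorem 4.3.** Apply Lemma A.5 with $r=n+1$, and choose any $T\in\mathcal T_{n+1}$. The entry $(n+1,\ell_{n+1})$ is free and $R^6$ is even. So there are tables $G,G'\in\mathcal G_{n+1}$ whose rows at this entry are odd and even respectively. By Lemma A.2, $F=F(G,T,\ell_1)$ is unsatisfiable, with the stated number of firing rules and bound on its DPLL traces. The formula $F'=F(G',T,\ell_1)$ is satisfiable.

The history $h_{n+1}(T)$ is part of a run on each formula. It contains $(\tau+3)n-3\ge\tau n$ generated tokens, and $\tau n\le p$. Suppose $M$ gave a verdict on $F$ within $\tau n$ tokens. By soundness it would be `UNSAT`. By stability it would be the first stop token of the history. By stability again it would also be the verdict of $M$ on $F'$, contradicting soundness. ∎

### A.6 Proofs of the Corollaries

**Corollary 4.4.** Take $n=s\ge4$. A decoder with overhead $\tau$ answers within $\tau(3n+4)\le4\tau n$ tokens on the formulas of Theorem 4.3. So (1) must fail for the pair $(n,4\tau)$. Since $n/s=1$, this means
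$$4\tau LHd\log(s\log p)>\gamma\log p.$$
As $b\ge\log p$, both types of attention have $\log(s\log p)=O(d\log(bD))$. ∎

**Corollary 4.5.** For saturated attention, $s=O(\log p)$. Take $n=\lfloor(N-4)/3\rfloor$. Since $n\le\log p/\log\log p$, the right side of (1) is $\Omega(n)$. We may take $\tau=\Omega(n)$ once $n$ exceeds a constant, and the claim is trivial for smaller $n$.

For softmax attention, take $n=s=\Theta((\log p)^{d+2})$ and $N=3n+4$. Then (1) allows $\tau=\Omega(\log p/\log\log p)$. Hence $\tau n\ge N^{1+1/(d+3)}$ for large $p$. ∎

**Corollary 6.1.** By Proposition 3.1, the model agrees with a sound, stable decoder with $b=O(\log A+\log p)$ until its verdict or its $p$-th generated token. The proof of Corollary 4.4 uses only these tokens. Since $\tau,L,H,d,D$ are constants, it gives $b\ge p^{\Omega(1)}$, and so $\log A\ge p^{\Omega(1)}$. ∎

### A.7 Proofs of the Constructions

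**Lookups.** Let $Q=p^{O(1)}$ bound the context length. Suppose each position $j$ publishes an integer code $0\le\kappa_j\le p^{O(1)}$, with $0$ meaning no code. Put $e_j=4Q\kappa_j+j$ and use the key $(e_j,e_j^2)$.

To look up a code $\kappa\ge1$, put $x=4Q\kappa+Q$ and use the query $(2x,-1)$. The score is $x^2-(x-e_j)^2$. Positions with code $\kappa$ have $|x-e_j|<Q$, and all others have $|x-e_j|\ge3Q$. So if the code occurs, its latest visible occurrence is the unique maximizer.

The value carries any $O(\log p)$-bit record, together with $\kappa_j$ and $\kappa_j^2$. The attended mean of $(\kappa_j-\kappa)^2$ is zero exactly when the lookup succeeds. Any constant number of successive lookups thus takes a constant number of layers.

**Proof of Proposition 5.1.** Each position of the formula reads its three predecessors by lookups on indices. Each terminator `0` then knows its rule and publishes the set of premises as a code. Each literal looks up the latest terminator whose premises equal those read so far in its own clause. Each terminator copies this result from its predecessor. Rules with equal premises now form a linked list, and one lookup finds its first element.

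The CoT maintains a list $f_1,f_2,\dots$ of derived variables. It visits the premise set $\emptyset$, and then the sets $\{f_i,f_j\}$ with $i\le j$ in order of increasing $j$. For each set it walks through the linked list of rules. If a conclusion is $\bot$, it writes `UNSAT`. Otherwise it looks up whether the conclusion is already listed, and appends it if not. When all sets are exhausted, it writes `SAT`.

One token from a vocabulary of size $p^{O(1)}$ records $i$, $j$, the length of the list, the position of the current rule, and at most one new variable. The next token is determined by a constant number of lookups. At most $N$ variables are derived, so there are $O((N+1)^2)$ premise sets, and at most $N$ rules are visited. ∎

**Proof of Proposition 5.2.** Every position looks up the index of `[SEP]`. The positions after it publish the variables written there. Each literal of the formula looks up whether its variable has been written, which is possible without the mask. Each terminator reads its three predecessors, and publishes a flag if all its premises have been written and its conclusion has not.

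The last position looks up a flagged rule and writes its conclusion. It writes `UNSAT` if that conclusion is $\bot$, and `SAT` if no rule is flagged. Each token before the verdict comes from a different firing rule, so there are at most $N+1$ tokens. ∎
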